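# Rigidity of equilibrium constraints under which uniqueness implies well-posedness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fang, Hu and Huang proved that a finite dimensional optimization problem with a convex objective and a monotone equilibrium constraint is well-posed whenever it has a unique solution, provided that the bifunction is jointly convex in the parameter and its last argument. We study how far this hypothesis can be relaxed. We show that it makes all nonempty lower-level solution sets coincide, and we replace it by a condition that is necessary and sufficient for the conclusion to hold for all convex objectives. Our main result limits every extension of this kind. If the lower-level solution is unique and locally Lipschitz in the parameter, then, along the recession directions of the parameter set, its derivative must differ almost everywhere from one fixed linear map by a map of rank at most one. Analytic, strongly monotone constraints attain this bound. The bound drops to zero for semialgebraic solution maps and fails for 1/2-Hölder ones.

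*Keywords:* Equilibrium constraints; Well-posedness; Convex objectives; Asymptotic cones; Rigidity

## 1. Introduction

A minimization problem is well-posed in the sense of Tykhonov [1] when it has exactly one solution and all minimizing sequences tend to it. For lower semicontinuous convex problems in finite dimensions, the first requirement implies the second [2]. Lignola and Morgan [3] obtained a similar result for monotone variational inequalities, and Fang, Hu and Huang [4] obtained one for monotone equilibrium problems. Versions for split equilibrium problems appear in [5,6].

The matter is more delicate when an objective $f(x,u)$ is minimized subject to $u$ solving an equilibrium problem with parameter $x$, because the feasible set is usually not convex. Sufficient conditions for well-posedness can be found in [3,4,7]. Theorem 4.4 of [4] deduces well-posedness from uniqueness for a compact parameter set. Theorem 4.5 of [4] needs no compactness and applies to every lower semicontinuous convex objective, but it requires the bifunction $h(x,u,v)$ to be convex in $(x,v)$. We say that a constraint has *property (U)* when the conclusion of that theorem holds for all such objectives. We know of no earlier necessary condition for this property.

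In Section 3 we show that joint convexity forces the feasible set to be a product, and we characterize property (U). In Section 4 we ask how nonlinear a single-valued lower-level solution map $T$ can be under (U). For $T:\mathbb R^m\to\mathbb R^n$, we measure this by the least $r$ such that, for some linear map $A$, the inequality $\operatorname{rank}(DT(x)-A)\le r$ holds at almost every point of differentiability. The answers are exact in the following three classes.

| Solution map | Largest $r$ compatible with (U) |
|---|---|
| semialgebraic | $0$, and $T$ is affine |
| locally Lipschitz | $1$ |
| locally $\alpha$-Hölder and bounded | $\min\{m,n,\lfloor 1/\alpha\rfloor\}$ |

The second line is the main result (Theorem 4.2). It assumes nothing about the behavior of $T$ at infinity.

Two ideas are borrowed. The sufficiency part of our characterization is the usual recession argument, as in [4,8]. The comparison of tangent spaces in Theorem 4.2 is modeled on a theorem of B. Segre [9,10], according to which the centers from which a complex projective variety is projected multiply sweep out linear spaces. In our setting the variety becomes a Lipschitz graph and the set of centers has no regularity. No result of algebraic geometry is used in that proof.

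## 2. Preliminaries and notations

Let $X\subset\mathbb R^m$ and $K\subset\mathbb R^n$ be nonempty, closed and convex. Passing to its affine hull, we suppose that $X$ has interior points. All norms are Euclidean. Throughout the paper, $h:X\times K\times K\to\mathbb R$ satisfies the hypotheses of [4, Theorem 3.1], namely, for all $x\in X$ and $u,v\in K$:

- (H1) $h(x,u,u)=0$ and $h(x,u,v)+h(x,v,u)\le0$.
- (H2) $\limsup_{t\to0+}h(x,u+t(v-u),v)\le h(x,u,v)$.
- (H3) $h(x,u,\cdot)$ is convex, and $h(\cdot,u,\cdot)$ is lower semicontinuous.

The solution map and the feasible set are
$$T(x)=\{u\in K: h(x,u,v)\ge0,\ \forall v\in K\},\qquad \Gamma=\{(x,u):x\in X,\ u\in T(x)\}.$$
We call $T$ *single-valued* if every $T(x)$ has exactly one element, and we then regard it as a map $X\to\mathbb R^n$. Given $f:X\times K\to\mathbb R$, OPEC denotes the problem of minimizing $f$ over $\Gamma$.

**Definition 2.1** (See [4]). A sequence $z_k=(x_k,u_k)\in X\times K$ is *asymptotically feasible* if there are positive $\epsilon_k\to0$ with $h(x_k,u_k,v)\ge-\epsilon_k$ for all $v\in K$. It is *approximating* if also $\limsup f(z_k)\le\inf_\Gamma f$. OPEC is *well-posed* if it has exactly one solution and all approximating sequences converge to it. It is *well-posed in the generalized sense* if it is solvable and each approximating sequence has a solution as a cluster point.

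**Definition 2.2.** The constraint has *property (U)* if, for every lower semicontinuous convex $f:X\times K\to\mathbb R$, OPEC is well-posed whenever it has exactly one solution.

The *asymptotic cone* $C^\infty$ of a set $C$ consists of all limits of sequences $z_k/\lambda_k$ with $z_k\in C$ and $\lambda_k\to+\infty$. It is closed, and $X^\infty$ is the recession cone of $X$ [8]. In particular, $X$ and its interior are stable under adding elements of $X^\infty$. We write
$$Y=\operatorname{span}X^\infty .$$

**Definition 2.3.** A unit vector $w$ is an *escape direction* if $z_k/\|z_k\|\to w$ for some asymptotically feasible sequence with $\|z_k\|\to\infty$. A closed set $C$ is *recurrent* if $\{t>0:p+tw\in C\}$ is unbounded for all $p\in C$ and $w\in C^\infty$.

**Definition 2.4.** The *nonlinear rank* of a map $T:X\to\mathbb R^n$ is the least $r$ for which there is a linear map $A:Y\to\mathbb R^n$ such that
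$$\operatorname{rank}\big(DT(x)|_Y-A\big)\le r$$
at almost every $x\in\operatorname{int}X$ where $T$ is differentiable.

**Lemma 2.1** ([11]; see [4, Lemmas 2.1 and 2.2]). *A point $u\in K$ belongs to $T(x)$ if and only if $h(x,v,u)\le0$ for all $v\in K$. If $K$ is compact, then $T(x)\neq\emptyset$.*

If an asymptotically feasible sequence tends to $(x,u)$, then $h(x,v,u)\le\liminf h(x_k,v,u_k)\le0$ for all $v\in K$. Hence $\Gamma$ contains the limits of all such sequences, and in particular it is closed.

We also need three facts of measure theory. Here $\mathcal H^s$ is Hausdorff measure and $Jg=\det(Dg^{\top}Dg)^{1/2}$.

**Lemma 2.2** ([12, 3.1.6, 3.2.2, 3.2.3]). *Let $O\subset\mathbb R^m$ be open and let $g:O\to\mathbb R^N$, $N\ge m$, be locally Lipschitz. Let $R$ be the set where $Dg$ exists and is injective. Then:*

(i) *$g$ is differentiable almost everywhere.*

(ii) *$R$ is a countable union of Borel sets on each of which $g$ is bi-Lipschitz.*

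(iii) *$\int_BJg\,dx=\int\#(B\cap g^{-1}(z))\,d\mathcal H^m(z)$ for every measurable $B\subset O$.*

Finally, if $x$ is a Lebesgue density point of a set $B$, then for every vector $v$ there are $x_k\in B$ with $k(x_k-x)\to v$.

## 3. Well-posedness for optimization problems with convex objectives

We begin by identifying the feasible sets covered by [4, Theorem 4.5].

**Theorem 3.1.** *Assume that $h(\cdot,u,\cdot)$ is convex for every $u\in K$ and that $\Gamma\ne\emptyset$. Then $\Gamma=X_0\times S$, where $X_0$ is a face of $X$ and $S\subset K$ is closed and convex.*

**Proof.** By Lemma 2.1, $\Gamma$ is convex. Let $x=tx'+(1-t)x''$ with $x',x''\in X$ and $0<t<1$. For $u\in T(x)$ and $v\in K$,
$$0\le h(x,u,tv+(1-t)u)\le t\,h(x',u,v)+(1-t)h(x'',u,u)=t\,h(x',u,v).$$
By symmetry, $T(x)\subset T(x')\cap T(x'')$. Hence the convex set $X_0=\{x:T(x)\neq\emptyset\}$ is a face of $X$.

If $u'\in T(x')$ and $u''\in T(x'')$, then $tu'+(1-t)u''\in T(x)\subset T(x'')$. Letting $t\to1$ gives $u'\in T(x'')$. So $T$ is constant on $X_0$. □

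Under joint convexity, therefore, the parameter affects only whether the lower-level problem is solvable. The next theorem gives the weakest hypothesis that can take its place.

**Theorem 3.2.** *The following statements are equivalent.*

(i) *The constraint has property (U).*

(ii) *For every convex Lipschitz $f$, OPEC is well-posed whenever it has exactly one solution.*

(iii) *For every $p\in\Gamma$ and every escape direction $w$, there is $t>0$ with $p+tw\in\Gamma$.*

(iv) *For every lower semicontinuous quasiconvex $f$, OPEC is well-posed in the generalized sense whenever its solution set is nonempty and bounded.*

*If they hold, then $\Gamma$ is recurrent.*

**Proof.** Clearly (i) implies (ii).

Suppose that (iii) fails for $p$ and $w$, and let $\{z_k\}$ be a sequence defining $w$. The closed convex sets
$$C_j=p+\{z:\langle z,w\rangle\ge(1-1/j)\|z\|\},\qquad j\ge1,$$
decrease to the ray $p+\mathbb R_+w$. Each contains $z_k$ for large $k$, so after passing to a subsequence we have $z_k\in C_k$. Define
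$$f(z)=\sum_{j\ge1}\frac{2^{-j}\,d(z,C_j)}{1+\max_{i\le j}\|z_i-p\|}.$$
This function is convex, Lipschitz and nonnegative, and it vanishes exactly on the ray. Thus $p$ is the only solution of OPEC. At $z_k$ the terms with $j\le k$ vanish, while $d(z_k,C_j)\le\|z_k-p\|$ for all $j$. Therefore $f(z_k)\le2^{-k}$, and $\{z_k\}$ is an unbounded approximating sequence. So (ii) implies (iii).

Assume (iii). For $p\in\Gamma$ and an escape direction $w$, the closed set $\{t\ge0:p+tw\in\Gamma\}$ has no largest element, since (iii) applies at each of the points $p+tw\in\Gamma$. This set is therefore unbounded. Unit vectors of $\Gamma^\infty$ are escape directions, so $\Gamma$ is recurrent.

To deduce (iv), let $p$ be a solution and $\{z_k\}$ an approximating sequence. If it is unbounded, we may suppose that $\|z_k\|\to\infty$ and $z_k/\|z_k\|\to w$. For fixed $t>0$, the points $p+t(z_k-p)/\|z_k-p\|$ eventually lie on the segment $[p,z_k]$ and tend to $p+tw$. Quasiconvexity and lower semicontinuity give $f(p+tw)\le f(p)$. Every feasible point of the ray is then a solution, which contradicts boundedness of the solution set. Hence $\{z_k\}$ is bounded. Its cluster points are feasible, and they are optimal by lower semicontinuity.

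Finally, (iv) implies (i), because subsequences of approximating sequences are approximating. □

**Remark 3.1.** Theorem 3.2 contains Theorem 4.5 of [4]. Under joint convexity, each function $(x,u)\mapsto h(x,v,u)$ is convex, nonpositive at $p$, and at most $\epsilon_k$ at $z_k$. By lower semicontinuity it is nonpositive on $p+\mathbb R_+w$, so the whole ray is feasible.

**Example 3.1.** Separate convexity in $x$ and $v$ is not enough. Let $X=\mathbb R$, $K=[0,\infty)$ and $h(x,u,v)=(u-x)(v-u)$, so that $T(x)=\max\{x,0\}$. The convex function
$$f(x,u)=\sqrt{(1-x)^2+(1-u)^2}-(1-x)$$
is nonnegative, and its only zero on $\Gamma$ is $(1,1)$. However, $(-k,0)\in\Gamma$ and $f(-k,0)\to0$.

## 4. Rigidity for equilibrium constraints with property (U)

By Theorem 3.2, a single-valued solution map has a recurrent graph whenever (U) holds. Lemma 4.1 and Theorems 4.1, 4.2 and 4.4 use (U) only through this fact. They therefore apply to arbitrary maps $X\to\mathbb R^n$ with recurrent graph.

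**Lemma 4.1.** *Let $T$ be single-valued and let $\Gamma$ be recurrent. Then $T$ is continuous, and $\{b:(a,b)\in\Gamma^\infty\}$ is nonempty and compact for every $a\in X^\infty$.*

**Proof.** If $\|T(x_k)\|/(1+\|x_k\|)\to\infty$, then $\Gamma^\infty$ contains a vector $(0,b)$ with $b\ne0$. A ray in that direction meets the graph only once, contrary to recurrence. Hence $\|T(x)\|\le M(1+\|x\|)$ for some $M$. Since its graph is closed, $T$ is continuous.

Every $(a,b)\in\Gamma^\infty$ satisfies $\|b\|\le M\|a\|$. For $a\in X^\infty$, any cluster point of $T(x+ka)/k$ provides such a $b$. □

We first treat semialgebraic solution maps. They arise, for instance, when $X$ and $K$ are polyhedra and $h$ is a polynomial.

**Theorem 4.1.** *Assume that (U) holds and that $T$ is single-valued and semialgebraic. Then there is a linear map $A:Y\to\mathbb R^n$ such that*
$$T(x+a)=T(x)+Aa,\qquad\forall x\in X,\ \forall a\in X^\infty.$$
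*In particular, $T$ is affine if $X^\infty$ has interior points.*

**Proof.** Fix $a\in X^\infty$ and choose $(a,b)\in\Gamma^\infty$. For every $x\in X$, the set $\{t>0:T(x+ta)=T(x)+tb\}$ is unbounded and semialgebraic, so it contains all large $t$. Applying this at $x$ and at $x+a$, we obtain for large $t$
$$T(x+a)+tb=T(x+(t+1)a)=T(x)+(t+1)b.$$
Thus $T(x+a)-T(x)$ does not depend on $x$. As a function of $a$ it is continuous and additive on the convex cone $X^\infty$, so it extends to a linear map $A$ on $Y$.

If $Y=\mathbb R^m$, any $x,x'\in X$ satisfy $x+a=x'+a'$ for some $a,a'\in X^\infty$. Then $T(x)-T(x')=A(x-x')$. □

For Lipschitz maps we need to know that overlapping sheets of an image have the same tangent space almost everywhere.

**Lemma 4.2.** *In the setting of Lemma 2.2, almost every $x\in R$ has the following property: each $y\in O$ with $g(y)=g(x)$ belongs to $R$ and satisfies $\operatorname{im}Dg(y)=\operatorname{im}Dg(x)$.*

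**Proof.** Choose compact sets $R_i\subset R$, $i\ge1$, which cover almost all of $R$ and on which $g$ is bi-Lipschitz. By Lemma 2.2(iii), $g(O\setminus\bigcup_i R_i)$ lies in a Borel set $Z$ with $\mathcal H^m(Z)=0$. Since $Jg>0$ on $R$, the same formula shows that $R\cap g^{-1}(Z)$ is null. Discard this set. Also discard, for all $i,j$, the points of the compact set $R_{ij}=R_i\cap g^{-1}(g(R_j))$ that are not density points of it.

Let $x$ be a remaining point of $R$ and let $g(y)=g(x)$. Then $x\in R_{ij}$ and $y\in R_j$ for some $i,j$. Given $v\in\mathbb R^m$, choose $x_k\in R_{ij}$ with $k(x_k-x)\to v$, and $y_k\in R_j$ with $g(y_k)=g(x_k)$. Since $g$ is bi-Lipschitz on $R_j$, the sequence $k(y_k-y)$ is bounded. A cluster point $v'$ satisfies $Dg(x)v=Dg(y)v'$. Hence $\operatorname{im}Dg(x)\subset\operatorname{im}Dg(y)$, and both spaces have dimension $m$. □

We can now prove the main result.

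**Theorem 4.2.** *Assume that (U) holds and that $T$ is single-valued and locally Lipschitz. Then there is a linear map $A:Y\to\mathbb R^n$ such that*
$$\operatorname{rank}\big(DT(x)|_Y-A\big)\le1\quad\text{for almost every }x\in X.$$

**Proof.** We may suppose that $Y\ne\{0\}$. Subsets of $Y$ are measured by Lebesgue measure on $Y$. Let $D$ be the set of interior points of $X$ at which $T$ is differentiable. For $x\in D$ put
$$L_x=DT(x)|_Y,\qquad P_x=\{(v,DT(x)v):v\in\mathbb R^m\}.$$

*Step 1. Return points.* Fix a closed ball $W$ of $Y$, of positive radius, contained in $X^\infty\setminus\{0\}$. For $a\in W$, let $b(a)$ be the lexicographically least $b$ with $(a,b)\in\Gamma^\infty$. By Lemma 4.1 and the closedness of $\Gamma^\infty$, this defines a Borel map. Put $w(a)=(a,b(a))$ and
$$\tau(x,a)=\min\{t\ge1:T(x+ta)=T(x)+t\,b(a)\}.$$
The minimum exists by recurrence. It is lower semicontinuous as a function of $(x,w)\in X\times\Gamma^\infty$, so $\tau$ is Borel.

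Call $(x,a)\in D\times W$ *regular* if the point $y=x+\tau(x,a)a$ belongs to $D$ and
$$w(a)\notin P_y,\qquad P_y+\mathbb Rw(a)=P_x+\mathbb Rw(a).\tag{1}$$
The regular pairs form a Borel set.

Fix $a$, let $\pi$ be the orthogonal projection onto $w(a)^\perp$, and put $g(x)=\pi(x,T(x))$ on $\operatorname{int}X$. Then $g(y)=g(x)$. For $x\in D$ we have $\operatorname{im}Dg(x)=\pi(P_x)$, and $Dg(x)$ is injective exactly when $L_xa\ne b(a)$. By Lemma 2.2(iii), the set $g(\operatorname{int}X\setminus D)$ is $\mathcal H^m$-null, and its preimage meets $\{Jg>0\}$ in a null set. Together with Lemma 4.2, this shows that
$$(x,a)\text{ is regular for almost every }x\in D\text{ with }L_xa\ne b(a).\tag{2}$$

*Step 2. A common set of directions.* We distinguish two cases.

- Case A: $b$ agrees with a linear map $A_0:Y\to\mathbb R^n$ on a Borel set $W_1\subset W$ of positive measure. Put $D_1=\{x\in D:L_x\ne A_0\}$.
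- Case B: there is no such linear map. Put $W_1=W$ and $D_1=D$.

In both cases, $\{a\in W_1:L_xa=b(a)\}$ is null for each $x\in D_1$. By (2) and Fubini's theorem, there is $G\subset D_1$, with $D_1\setminus G$ null, such that for every $x\in G$ the pair $(x,a)$ is regular for almost all $a\in W_1$. If $G$ is empty, we are in Case A and $A=A_0$ proves the theorem.

Otherwise choose a countable $G_0\subset G$ such that $\{L_x:x\in G_0\}$ is dense in $\{L_x:x\in G\}$. Lusin's theorem gives a compact set $W_0\subset W_1$ of positive measure with two properties: all pairs in $G_0\times W_0$ are regular, and the restrictions to $W_0$ of $b$ and of all $\tau(x,\cdot)$, $x\in G_0$, are continuous.

*Step 3. Varying the direction.* Suppose that $a_k\to a$ in $W_0$, that $r_k>0$, and that $(w(a_k)-w(a))/r_k\to(v,c)$. We claim that
$$c-L_xv\in\mathbb R\,\big(b(a)-L_xa\big),\qquad\forall x\in G_0.\tag{3}$$

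Fix $x\in G_0$. Write $t_k=\tau(x,a_k)$, $t=\tau(x,a)$, $y_k=x+t_ka_k$ and $y=x+ta$. Then $t_k\to t\ge1$, $y_k\to y$, and
$$(y_k,T(y_k))-(y,T(y))=t_k\big(w(a_k)-w(a)\big)+(t_k-t)w(a).$$
Apply the linear map $\Lambda(\xi,\zeta)=\zeta-DT(y)\xi$, whose kernel is $P_y$. Differentiability at $y$ yields
$$t_k\Lambda\big(w(a_k)-w(a)\big)+(t_k-t)\Lambda w(a)=o\big(r_k+|t_k-t|\big).$$
By (1), $\Lambda w(a)\ne0$, and hence $t_k-t=O(r_k)$. Dividing by $r_k$ and passing to a subsequence gives $\Lambda(v,c)\in\mathbb R\Lambda w(a)$. Thus
$$(v,c)\in P_y+\mathbb Rw(a)=P_x+\mathbb Rw(a),$$
which is (3).

*Step 4. Bounded difference quotients.* Fix a basis $v_1,\dots,v_d$ of $Y$. For each density point $a$ of $W_0$ and each $i$, choose $a_k^i\in W_0$ with $k(a_k^i-a)\to v_i$.

Suppose that, for some density point $a$, all the sequences $k(b(a_k^i)-b(a))$ are bounded. Choose cluster points $c_i$ and define $A$ by $Av_i=c_i$. By (3), the range of $A-L_x$ lies in $\mathbb R(b(a)-L_xa)$ for every $x\in G_0$. The maps of rank at most one form a closed set, so $\operatorname{rank}(L_x-A)\le1$ for all $x\in G$.

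In Case B this proves the theorem. In Case A the sequences are always bounded and $A=A_0$. Since $L_x=A_0$ on $D\setminus D_1$, the theorem follows in that case too.

*Step 5. Unbounded difference quotients.* It remains to treat Case B when, at every density point $a$, one of these sequences is unbounded. Pass to a subsequence along which its norm tends to infinity, and take $r_k=\|b(a_k^i)-b(a)\|$. Along a further subsequence, Step 3 applies with limit $(0,e)$, where $\|e\|=1$. Hence $b(a)-L_xa\in\mathbb Re$ for all $x\in G_0$, and therefore for all $x\in G$.

Fix $x_0\in G$, and put $A=L_{x_0}$ and $V=\operatorname{span}\{L_x-A:x\in G\}$. For $B,B'\in V$, the vectors $Ba$ and $B'a$ are linearly dependent for almost every $a\in W_0$. This is a polynomial condition on $a$, so it holds on all of $Y$. In terms of the coordinate functionals $\beta_i$ of $B$ and $\beta_i'$ of $B'$, it reads
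$$\beta_i\beta_j'=\beta_j\beta_i'\quad\text{on }Y,\qquad\forall i,j.\tag{4}$$

If every element of $V$ has rank at most one, we are done. Suppose that some $B\in V$ has rank at least two, say with $\beta_1,\beta_2$ linearly independent. By (4), $\beta_1'$ vanishes on $\ker\beta_1$, so $\beta_1'=\lambda\beta_1$ for a scalar $\lambda$. Using (4) again gives $B'=\lambda B$. Thus $V=\mathbb RB$, and
$$L_x=A+\lambda(x)B\quad\text{almost everywhere}$$
for a locally bounded measurable function $\lambda$.

Distributional derivatives of $T$ commute. Therefore
$$(\partial_v\lambda)Bv'=(\partial_{v'}\lambda)Bv\quad\text{on }\operatorname{int}X,\qquad\forall v,v'\in Y.$$
If $Bv\ne0$, we can choose $Bv'$ independent of $Bv$, and we get $\partial_v\lambda=0$. Hence $\partial_v^2T=(\partial_v\lambda)Bv=0$ for every $v\in Y$. Being continuous, $T$ is affine on every segment of $\operatorname{int}X$ parallel to $Y$.

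It follows that $T(x+ta)=T(x)+tL_xa$ for $x\in D$, $a\in W$ and $t\ge0$. Taking $t=\tau(x,a)$ gives $b(a)=L_xa$ on $W$, which is excluded in Case B. □

**Remark 4.1.** Theorem 4.2 applies to every hypothesis that might replace joint convexity in [4, Theorem 4.5] while retaining (H1)–(H3) and all convex objectives. For bounded $X$ we have $Y=\{0\}$, so there is no restriction, in agreement with [4, Theorem 4.4].

For linear perturbations of a fixed problem, neither uniqueness nor regularity of the lower-level solutions has to be assumed. The proof uses Minty's parametrization of a monotone graph [13].

**Theorem 4.3.** *Let $X=\mathbb R^n$ and $h(x,u,v)=\varphi(u,v)-\langle x,v-u\rangle$. If (U) holds, then $K$ is an affine subspace, and the resolvent $Q$, defined by $Q(z)\in T(z-Q(z))$, has nonlinear rank at most one.*

**Proof.** We first recall why $Q$ is well defined. Choose $u_0$ in the relative interior of $K$ and a subgradient $x_0$ of $\varphi(u_0,\cdot)$ at $u_0$. Then $(x_0,u_0)\in\Gamma$.

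Given $z$, Lemma 2.1 provides a solution $u$ for the bifunction $\varphi(u,v)+\langle u-z,v-u\rangle$ on the part of $K$ within distance $\|z-x_0-u_0\|+1$ of $u_0$. Testing with $v=u_0$ and using monotonicity gives $\|u-u_0\|\le\|z-x_0-u_0\|$. By convexity in $v$, the point $u$ is then a solution on all of $K$. This means that $u\in T(z-u)$.

If also $u'\in T(z'-u')$, monotonicity gives
$$\|u-u'\|^2\le\langle z-z',u-u'\rangle.\tag{5}$$
So $Q$ is single-valued and Lipschitz. Its graph is the image of $\Gamma$ under the linear isomorphism $(x,u)\mapsto(x+u,u)$, and is therefore recurrent. Theorem 4.2 gives the rank bound.

If $K$ is not affine, there is $a\ne0$, parallel to its affine hull, such that $\langle a,\cdot\rangle$ is bounded above on $K$. By (5), any cluster point $b$ of $Q(ka)/k$ satisfies $\|b\|^2\le\langle a,b\rangle\le0$. Thus $(a,0)\in\Gamma^\infty$. Recurrence gives arbitrarily large $t$ with
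$$\varphi(u_0,v)\ge\langle x_0+ta,v-u_0\rangle,\qquad\forall v\in K.$$
This is impossible for $v=u_0+sa\in K$ with a fixed small $s>0$. □

For Hölder solution maps we have the following bound under an additional condition at infinity. That condition holds with $A=0$ whenever $T$ is bounded, and in particular whenever $K$ is compact.

**Theorem 4.4.** *Let (U) hold and let $0<\alpha\le1$. Assume that*

(i) *$X^\infty$ has interior points.*

(ii) *$T$ is single-valued and locally $\alpha$-Hölder.*

(iii) *$T(x)=Ax+o(\|x\|)$ as $\|x\|\to\infty$, for some linear map $A$.*

*Then $(T-A)(X)$ has Hausdorff dimension at most $1/\alpha$, and $T$ has nonlinear rank at most $\lfloor1/\alpha\rfloor$.*

**Proof.** Put $\Phi=T-A$ and let $z=\Phi(x)$. For each unit vector $a\in X^\infty$ we have $(a,Aa)\in\Gamma^\infty$, so $\Phi(x+ta)=z$ for some $t\ge1$. Radial projection from $x$ is Lipschitz on $\{y:\|y-x\|\ge1\}$. Hence (i) gives $\mathcal H^{m-1}(\Phi^{-1}(z))>0$.

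Consequently there is an integer $j$ such that, for every $\delta\in(0,1]$, the set $\Phi^{-1}(z)\cap B(0,j)$ meets at least $\delta^{1-m}/j$ cubes of the standard grid of side $\delta$. Let $Z_j$ be the set of all $z$ with this property. Then $\Phi(X)=\bigcup_jZ_j$.

Let $C$ be a Hölder constant of $\Phi$ on $X\cap B(0,j)$. If two points of $Z_j$ are more than $C(\sqrt m\,\delta)^\alpha$ apart, their fibers in $B(0,j)$ meet no common cube. Only $O(\delta^{-m})$ cubes meet $B(0,j)$. Thus $Z_j$ is covered by $O(1/\delta)$ balls of radius $O(\delta^\alpha)$, which proves the dimension bound.

Suppose that $D\Phi(x)$ has rank $r\ge1$ at an interior point $x$. Restrict $\Phi$ to a suitable $r$-plane through $x$ and compose it with a suitable linear map onto $\mathbb R^r$. The result is continuous and has an invertible derivative at $x$. By Brouwer's theorem its image has interior points, so $r\le1/\alpha$. □

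To show that these bounds are attained, we give a class of constraints with property (U).

**Theorem 4.5.** *Let $A:\mathbb R^m\to\mathbb R^n$ be linear. Assume that*

(i) *$\gamma:\mathbb R\to\mathbb R^n$ is continuous and periodic.*

(ii) *$\rho:X\to\mathbb R$ is continuous, and $\rho(x)\to+\infty$ as $\|x\|\to\infty$.*

(iii) *$\Phi:X\to\gamma(\mathbb R)$ is continuous and equals $\gamma\circ\rho$ outside a bounded set.*

(iv) *$K$ contains $(A+\Phi)(X)$.*

*Then the strongly monotone bifunction*
$$h(x,u,v)=\langle u-Ax-\Phi(x),v-u\rangle$$
*satisfies* (H1)–(H3), *has the solution map $T=A+\Phi$, and has property (U).*

**Proof.** Conditions (H1)–(H3) are clear, and $h(x,u,v)+h(x,v,u)=-\|u-v\|^2$. If $h(x,u,\cdot)\ge-\epsilon$ on $K$, the choice $v=Ax+\Phi(x)$ gives
$$\|u-Ax-\Phi(x)\|^2\le\epsilon.$$
This identifies $T$. Since $\Phi$ is bounded, it also shows that every escape direction has the form $(a,Aa)$ with $0\ne a\in X^\infty$.

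For $x\in X$, the continuous function $t\mapsto\rho(x+ta)$ tends to $+\infty$. Hence $\Phi(x+ta)$ takes every value of $\gamma$ for some $t>0$, including the value $\Phi(x)$. For that $t$ we have $(x,T(x))+t(a,Aa)\in\Gamma$. Theorem 3.2 now gives (U). □

**Example 4.1.** Take $X=\mathbb R^m$, $K=\mathbb R^n$ and
$$T(x)=Ax+\big(\sin(\|x\|^2),\ \sin(2\|x\|^2),\ \dots,\ \sin(n\|x\|^2)\big).$$
Theorem 4.5 gives a real analytic, strongly monotone constraint with property (U) and solution map $T$. Since $T$ is not affine, its nonlinear rank is exactly one. Thus Theorem 4.2 is sharp in all dimensions, and Theorem 4.1 does not extend to analytic data. By Theorem 3.1, no jointly convex bifunction satisfying (H1)–(H3) has this feasible set.

**Remark 4.2.** Theorem 4.2 is also sharp locally. Let $T_0$ be any $C^1$ map with $\operatorname{rank}(DT_0-A)=1$ near a point $x_0$. By the constant rank theorem, $T_0-A=\gamma\circ\rho$ near $x_0$, with $\gamma$ and $\rho$ of class $C^1$. Using cutoff functions, we can make $\gamma$ periodic and $\rho(x)=\|x\|^2$ for large $\|x\|$, without changing $\gamma\circ\rho$ near $x_0$. So $T_0$ agrees near $x_0$ with the $C^1$ solution map of a constraint on $X=\mathbb R^m$ that has property (U).

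**Example 4.2.** Let $1\le r\le\min\{m,n\}$, $X=\mathbb R^m$ and $K=[0,1]^r\times\{0\}\subset\mathbb R^n$. There is a $1/r$-Hölder map of $[0,1]$ onto $[0,1]^r$ (see [14]). Traversing it back and forth gives a periodic $1/r$-Hölder surjection $\gamma:\mathbb R\to K$.

Let $\chi:\mathbb R^m\to[0,1]$ be Lipschitz, with $\chi(x)=1$ for $\|x\|\le1/2$ and $\chi(x)=0$ for $\|x\|\ge1$. Put
$$T(x)=\chi(x)\,(x_1^2,\dots,x_r^2,0,\dots,0)+(1-\chi(x))\,\gamma(\|x\|).$$
This map is $1/r$-Hölder and takes its values in $K$. By Theorem 4.5, it is the solution map of a strongly monotone constraint with property (U).

For any matrix $A$, the leading $r\times r$ minor of $DT(x)-A$ on $\{\|x\|<1/2\}$ is a polynomial with top term $2^rx_1\cdots x_r$. It is therefore nonzero almost everywhere there, and $T$ has nonlinear rank $r$.

The choice $r=\min\{m,n,\lfloor1/\alpha\rfloor\}$ shows that the rank bound of Theorem 4.4 is sharp. The choice $r=2$ shows that Theorem 4.2 fails for $1/2$-Hölder maps when $m,n\ge2$.

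**Remark 4.3.** For $\alpha>1/2$, Theorem 4.4 recovers the bound of Theorem 4.2 under its assumptions (i) and (iii). We do not know whether (iii) can be omitted when $1/2<\alpha<1$.

## References

[1] A.N. Tykhonov, On the stability of the functional optimization problem, USSR Comput. Math. Math. Phys. 6 (1966).

[2] A.L. Dontchev, T. Zolezzi, Well-Posed Optimization Problems, Lecture Notes in Math., vol. 1543, Springer, Berlin, 1993.

[3] M.B. Lignola, J. Morgan, Well-posedness for optimization problems with constraints defined by variational inequalities having a unique solution, J. Global Optim. 16 (2000) 57–67.

[4] Y.P. Fang, R. Hu, N.J. Huang, Well-posedness for equilibrium problems and for optimization problems with equilibrium constraints, Comput. Math. Appl. 55 (2008) 89–100.

[5] S. Dey, A. Gibali, S. Reich, Levitin–Polyak well-posedness for split equilibrium problems, arXiv:2208.07126.

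[6] S. Dey, V. Vetrivel, H.K. Xu, Well-posedness for the split equilibrium problem, arXiv:2305.02696.

[7] L.Q. Anh, P.Q. Khanh, D.T.M. Van, Well-posedness under relaxed semicontinuity for bilevel equilibrium and optimization problems with equilibrium constraints, J. Optim. Theory Appl. 153 (2012) 42–59.

[8] A. Auslender, M. Teboulle, Asymptotic Cones and Functions in Optimization and Variational Inequalities, Springer, New York, 2003.

[9] B. Segre, On the locus of points from which an algebraic variety is projected multiply, Proc. Phys.-Math. Soc. Japan (3) 18 (1936) 425–426.

[10] A. Calabri, C. Ciliberto, On special projections of varieties: epitome to a theorem of Beniamino Segre, Adv. Geom. 1 (2001) 97–106.

[11] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994) 123–145.

[12] H. Federer, Geometric Measure Theory, Springer, New York, 1969.

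[13] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.

[14] S.C. Milne, Peano curves and smoothness of functions, Adv. Math. 35 (1980) 129–157.
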